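# Learning without Simulators: No Regret in a Reversible World

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning from dependent data usually require the process to mix quickly, to be smooth, or to come with a simulator. We show that time-reversibility can replace all three. Suppose the examples are attached to the hidden states of an unknown reversible Markov chain whose stationary probabilities are at least $2^{-n}$. Then every class of VC dimension $d$ can be learned with regret of order $\sqrt T$ up to logarithms, even agnostically, from any starting state and however slowly the chain mixes. In the realizable case the optimal number of mistakes is $\min\{T,\sqrt{T\,n^{(1+o(1))\log_2 d}}\}$, for growing $d\le T$ and $\log T\le n^{o(1)}$. This determines the learnability of VC classes in the model introduced by Aldous and Vazirani in 1990. We also show that every such chain has a nearly exchangeable subsample at lags fixed in advance. This turns any PAC learner into an online learner with quasi-polynomial overhead. If one-way functions exist, the overhead cannot be made polynomial.

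## 1 Introduction

With independent data, a class is learnable exactly when its VC dimension is finite. With arbitrary data, even thresholds cannot be learned [Lit88]. A basic task of learning theory is to find out what separates these extremes.

One family of answers keeps part of independence, by asking the process to mix quickly or to have bounded conditional densities. Voitovych, Shetty, Golowich and Rakhlin [VSGR26] recently gave a different answer. They allow arbitrary dependence, provided the learner can sample from a process close to the true one in KL divergence. Their motivation is that nature follows simple mechanisms, such as the dynamics of statistical physics.

Neither answer covers a physical system whose laws are unknown and which takes exponentially long to equilibrate. Many such systems do share one property, *detailed balance*. Glauber dynamics, Metropolis chains and random walks on undirected graphs all have it. Aldous and Vazirani [AV90] proposed this property as a replacement for independence in Valiant's model. They proved a mistake bound of order $\sqrt T$ when the learner's successive hypotheses satisfy a monotonicity condition. To our knowledge, the general question has stayed open:

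> *Does reversibility alone, with no mixing and no knowledge of the dynamics, make every VC class learnable?*

We show that it does, and we find the price:

> *Under reversible dynamics on $2^n$ states, learning begins after about $n^{\log d}$ rounds, and in general no sooner.*

For fixed $d$ this is polynomial in $n$, while the mixing time can be exponential or worse.

**Notation.** We write $\log$ for the logarithm in base two. Entropy and KL divergence are in nats, and $\mathsf{TV}$ is total variation distance. The letter $C$ denotes a sufficiently large universal constant, and $\lesssim,\gtrsim$ hide universal constants. We write $Z_{a:b}=(Z_a,\dots,Z_b)$. For a distribution $q$ on labeled examples, $\mathrm{err}_q(f)$ is the probability that $f$ errs.

## 2 Our Setting and Contributions

Fix a class $\mathcal F\subset\{0,1\}^{\mathcal X}$ of VC dimension $d\ge1$ and a horizon $T\ge2$. The learner is shown an initial example $(X_0,Y_0)$. In round $t=1,\dots,T$ it sees $X_t$, predicts $\hat Y_t$, and then sees $Y_t$. Its regret is
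$$\mathbf{Reg}=\sum_{t=1}^T\mathbb 1\{\hat Y_t\ne Y_t\}-\inf_{f\in\mathcal F}\sum_{t=1}^T\mathbb 1\{f(X_t)\neq Y_t\}.$$

**Assumption 1 ($n$-reversible process).** Let $n\ge1$. There is a Markov chain $(Z_t)$ with kernel $K$ on a finite set $\Omega$, and a map $\xi:\Omega\to\mathcal X\times\{0,1\}$, such that $(X_t,Y_t)=\xi(Z_t)$. For some distribution $\pi$ and all $z,z'\in\Omega$,
$$\pi(z)K(z,z')=\pi(z')K(z',z),\qquad \pi(z)\ge2^{-n}.$$

The starting state is arbitrary. The learner does not know $\Omega$, $K$, $\pi$ or $\xi$, and does not see $Z_t$. The process is *realizable* if some $f^\star\in\mathcal F$ fits every $\xi(z)$.

Simple random walk on any graph with $N$ vertices has $n\le2\log N$. Glauber dynamics for any energy function $\{0,1\}^p\to[0,B]$ has $n\le p+2B$.

Noisy observations of the state are also covered. Draw $T^3$ independent examples for each state in advance, and append a fresh uniform index to the state in each round. With probability at least $1-1/T$ no index repeats, and $n$ grows by $3\log T$.

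Reversibility cannot simply be dropped. A directed cycle through a random Littlestone path has $n=\log(T+1)$ and forces $T/2$ expected mistakes on thresholds.

**Learning without mixing or simulation.** On an infinite domain, no simulator has bounded KL error for all $n$-reversible processes, since infinitely many of them are mutually singular. They are nevertheless learnable by a single algorithm.

**Informal Theorem 2.1** (Theorems 3.1 and 3.2). *Under every $n$-reversible process, every class of VC dimension $d\ge 2$ can be learned with regret $\sqrt T\,(n\log T)^{O(\log d)}$ in the realizable setting and $\sqrt T\,(dn\log T)^{O(\log d)}$ in the agnostic setting.*

**The price of reversibility.** The quasi-polynomial factor is necessary, and we find the leading constant in its exponent.

**Informal Theorem 2.2** (Theorems 3.1 and 3.6). *Let $d\to\infty$ with $d\le T$ and $\log T\le n^{o(1)}$. In the worst case over classes of VC dimension $d$, the minimax number of mistakes under realizable $n$-reversible processes is of order*
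$$\min\Big\{T,\ \sqrt{T\cdot n^{(1+o(1))\log d}}\Big\}.$$

**Efficient algorithms.** The algorithms behind Informal Theorem 2.1 take time exponential in $d$ or worse. A second argument gives a black-box reduction to learning from independent data.

**Informal Theorem 2.3** (Theorems 4.2 and 3.7). *Suppose a batch learner reaches excess error $\varepsilon$ from $N$ independent examples. One call to it per round gives regret $4\varepsilon T$ under every $n$-reversible process, once $T\ge(n\log(2N)/\varepsilon)^{O(\log(N/\varepsilon))}$. If one-way functions exist, some class that is PAC learnable in polynomial time cannot be learned in polynomial time under reversible processes.*

| Setting | Regret | Computation | Ref. |
|---|---|---|---|
| Realizable | $\sqrt T\,(n\log T)^{O(\log d)}$ | $T^{O(d)}$ with ERM | Thm. 3.1 |
| Agnostic | $\sqrt T\,(dn\log T)^{O(\log d)}$ | inefficient | Thm. 3.2 |
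| Agnostic | $\varepsilon T$ for $T\ge(n\log (2d)/\varepsilon)^{O(\log(d/\varepsilon))}$ | one ERM call per round | Thm. 4.2 |

*Table 1: Upper bounds under $n$-reversible processes. We do not know whether the $\sqrt T$ rate can be attained in $\mathrm{poly}(T,d)$ time with an ERM oracle.*

### 2.1 Related Work

The closest works are [AV90] and [VSGR26]. Section 5 compares the results and records the sources of our techniques.

## 3 Learning under Reversible Processes

### 3.1 Reversibility Makes VC Classes Learnable

A realizable ERM oracle maps a finite set of examples to a member of $\mathcal F$ that fits it, if there is one. It may be any fixed map with this property. Put
$$\Lambda(n):=\big(C\,(n+\log T)\log^2T\big)^{\log d+C}.$$

**Theorem 3.1.** *Algorithm 1 is deterministic, needs neither $n$ nor $T$, and runs in time $T^{O(d)}$ with a realizable ERM oracle. Under every realizable $n$-reversible process, it makes at most $\sqrt{T\Lambda(n)}$ mistakes with probability at least $1-1/T$.*

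**Theorem 3.2.** *There is a learner, given $n$ and $T$, with $\mathbb E\,\mathbf{Reg}\le\sqrt{T\Lambda(dn)}$ under every $n$-reversible process.*

### 3.2 Proof Sketch for Theorems 3.1 and 3.2

Let $m=O(d)$ be the net size in Lemma A.1. The *pool* of a set $S$ of examples is
$$\mathcal H(S)=\{\mathrm{ERM}(S'):S'\subset S,\ |S'|\le m\}.$$
Let $S[a,b]$ be the set of examples at times $a,\dots,b$.

> **Algorithm 1 (PooledMajority).** Set $a=0$ and repeat the following phase.
> 1. Give weight one to each member of $\mathcal H=\mathcal H(S[0,a])$.
> 2. In rounds $a+1,a+2,\dots$, predict by weighted majority. After each mistake, halve the weights of the members that were wrong.
> 3. As soon as the phase has more than $13\log|\mathcal H|$ mistakes, end it and set $a$ to the current round.

In the rest of this subsection the process is realizable, and all sets of examples lie in $\xi(\Omega)$. Say that $S$ *covers* $B$ if for every distribution $q$ on $B$, some $f\in\mathcal H(S)$ has $\mathrm{err}_q(f)\le1/3$. This is preserved when $S$ grows or $B$ shrinks.

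Call a time interval $[a,b]$ *novel* if $S[0,a]$ does not cover $S[a,b]$. Every completed phase is novel, so we must count novel intervals. The VC dimension enters through one fact.

**Lemma 3.3.** *Among any $k\ge2m$ sets $B_1,\dots,B_k$, one is covered by the union of the others.*

This concerns sets that are uncovered from both sides, whereas a novel interval is only uncovered by its past. Reversibility closes the gap.

Fix $\ell\ge1$. For $r\ge1$, an *$r$-path* is a sequence $z_{0:r\ell}$ of states. A family $\mathcal P$ of such paths is *one-sided* if:

1. whenever $z_{0:r\ell}\in\mathcal P$ and $i<r$, also $z_{i\ell:r\ell}\in\mathcal P$;
2. for $r\ge2$, no $r$-path belongs to $\mathcal P$ together with its reversal.

**Lemma 3.4.** *Let $\mathcal P$ be one-sided and let $R,\lambda\ge1$ be integers. From any starting state, the number $N$ of $r\le R$ with $Z_{0:r\ell}\in\mathcal P$ satisfies*
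$$\mathbb P\big[N\ge11\sqrt{\lambda R}\big]\le2^{n/2-\lambda}.$$

To use this, define the *rank* of an interval as the largest number of its subsets of examples such that none is covered by the others together with the past. Split the interval into $R$ blocks, and suppose that many more than $\sqrt{nR}$ of them have rank at least $k$. Lemma 3.4 then yields two blocks that keep rank $k$ even when each is added to the other's past. So the whole interval has rank at least $2k$.

By Lemma 3.3, the rank can double only about $\log d$ times. Each doubling costs a factor of about $\sqrt n$.

Formally, let $T=2^L$. The *dyadic intervals of depth $h$* are $[(i-1)T2^{-h},\,iT2^{-h}]$ for $1\le i\le2^h$.

**Lemma 3.5.** *Let $\beta\in(0,1)$ and set*
$$G=\lceil\log 2m\rceil,\qquad \lambda=\lceil n+\log(2T(L+1)G/\beta)\rceil,\qquad A=\big(22(L+2)\sqrt\lambda\big)^G.$$
*With probability at least $1-\beta$, for every $h\le L$, at most $A2^{h/2}$ dyadic intervals of depth $h$ are novel.*

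Summing over $h$ bounds the number of phases and gives Theorem 3.1.

For Theorem 3.2, we apply the lemma to every labeling in $\mathcal F$. At depth $h$ it gives an expert with about $A2^{h/2}$ bits of description that follows the comparator on all but about $AT2^{-h/2}$ rounds. The product of these two numbers does not depend on $h$, so chaining over $h$ preserves the $\sqrt T$ rate.

### 3.3 Limitations of Reversibility

**Theorem 3.6.** *Let $d\ge6$ and $n\ge C\log T$, and suppose that $b:=\lfloor n/(C\log^2d\,\log n)\rfloor\ge1$. There is a class of VC dimension at most $d$ such that every learner, on some realizable $n$-reversible process, has*
$$\mathbb E\,\mathbf{Reg}\gtrsim\min\Big\{T,\sqrt{T\,b^{\lfloor\log(d/3)\rfloor}}\Big\}.$$
*This holds even if the chain is stationary, its kernel is known, and its states are observed.*

The covariates in this construction are long strings. A pseudorandom generator shortens them and gives a computational separation.

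**Theorem 3.7.** *Suppose one-way functions exist. There are classes $\mathcal F_s$ of efficiently evaluable functions on strings of length $\mathrm{poly}(s)$ with the following properties.*

1. *They are PAC learnable in polynomial time.*
2. *For every polynomial-time online learner, every positive integer polynomial $p$ and all large $s$, some realizable $\mathrm{polylog}(s)$-reversible process forces $p(s)/15$ expected mistakes in $p(s)$ rounds.*

Both proofs use secret sharing on a graph of large girth, where a random walk traces a path for many steps. The shares at the two ends of a path reveal the keys of its interior vertices, but the keys of the ends stay hidden. The walker always stands at an end. Nesting $J$ such graphs hides the current label for $b^J$ steps, while any set of examples has only $O(2^J)$ hidden labels.

## 4 Learning with Exchangeable Subsamples

We now show that the current state is nearly indistinguishable from certain past states. Their lags form a discrete Cantor set that does not depend on the chain.

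Fix an integer $J\ge1$ and $\delta\in(0,1)$. Let $\rho$ be the least even integer with $\rho\ge8nJ^2/\delta^2$, and define
$$\Gamma_0=\{0\},\qquad\Gamma_j=\Gamma_{j-1}\cup(\rho^j-\Gamma_{j-1}).$$
Then $\Gamma_j\subset[0,\rho^j]$ and $|\Gamma_j|=2^j$. For $t>2\rho^J$, let $M_t$ be the multiset $\{Z_{t-2\tau}:\tau\in\Gamma_J\}$, and let $Z'_t$ be a uniformly random element of it.

**Theorem 4.1.** *Under Assumption 1, if $T\ge1600\,n\rho^J/\delta^2$, then*
$$\sum_{2\rho^J<t\le T}\mathsf{TV}\big((Z_t,M_t),(Z_t',M_t)\big)\le\delta T.$$

This is the symmetry that leave-one-out arguments need.

**Theorem 4.2.** *Let $\varepsilon\in(0,1/2]$. Suppose that for every finitely supported $q$, a batch learner given $N$ independent examples from $q$ has expected error at most $\inf_{f\in\mathcal F}\mathrm{err}_q(f)+\varepsilon$. Let $J=\lceil\log(N/\varepsilon)\rceil$. There is an online learner, given $n$, that calls the batch learner once per round on $N$ past examples and satisfies*
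$$\mathbb E\,\mathbf{Reg}\le4\varepsilon T\qquad\text{for all }T\ge(CnJ^2/\varepsilon^2)^{J+1}$$
*under every $n$-reversible process. If the batch guarantee holds only for realizable $q$, the conclusion holds for realizable processes.*

Agnostic ERM qualifies with $N=O(d/\varepsilon^2)$.

**Reflections.** In a stationary chain, a block can be reversed almost unnoticed if a much longer gap follows it.

**Lemma 4.3.** *Let $(V_t)$ be a stationary reversible chain on at most $2^n$ states, let $\ell$ be even, and let $g\ge1$. Reversing the first component of $(V_{0:\ell},(V_t)_{t\ge\ell+g})$ changes its law by at most $\sqrt{n\ell/g}$ in total variation.*

At most $J$ such reflections carry the lag $0$ to any other point of $\Gamma_J$.

**Arbitrary starting states.** The divergence from $\pi$ starts at no more than $n$ and never increases, so at most times it barely changes. At those times the chain looks stationary.

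**Lemma 4.4.** *Let $Z_0\sim\mu$ and $\Delta=\mathsf{KL}(\mu\|\pi)-\mathsf{KL}(\mu K\|\pi)$. Then $(Z_0,Z_2,\dots,Z_{2w})$ is within total variation $10\sqrt{w\Delta}$ of a mixture of stationary reversible chains on subsets of $\Omega$.*

## 5 Related Work

### 5.1 Learning under Markov Chains

The model is that of Aldous and Vazirani [AV90]. They analyze the rule that plays the simplest consistent hypothesis, under their monotonicity condition. We use different algorithms and need no condition beyond finite VC dimension.

Earlier bounds for general classes depend on mixing coefficients [Yu94] or the spectral gap [Gam99]. Other works learn specific classes from a known walk on the hypercube [BFH94, BMOS03]. The de Finetti theorem for Markov chains [DF80] exchanges excursions between returns to a state, and one return can take $2^n$ steps.

### 5.2 Simulators and Smoothed Analysis

The results of [VSGR26] allow irreversible processes and give better rates when a good simulator exists. Ours need no simulator.

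For Glauber dynamics of Ising models, they obtain an oracle-efficient $\sqrt T$ rate when the updated site is observed, and they ask whether this observation is needed. Theorem 4.2 removes it, for every energy function of polynomial range and even when the state is only partly visible. It does not recover their rate.

Recent oracle-efficient algorithms handle unknown i.i.d. covariates [BH26] and $\sigma$-smooth covariates with unknown base measure [VBRS26]. The latter bound is roughly $d\sqrt{T/\sigma}$. An $n$-reversible process may have $\sigma=2^{-\Omega(n)}$.

### 5.3 Sources of the Techniques

- Combining hypotheses trained on $O(d)$ points through the minimax theorem follows [MY16]. The update in Algorithm 1 is from [LW94], and the chaining follows [GG15].
- The proof of Lemma 3.4 is an operator analogue of the Wiener–Hopf argument for ladder epochs [Fel71].
- The entropy increments in Lemma 4.3 are classical [KV83, BDKY15].
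- Lemma 4.4 combines local stationarity [LMRRW24] with the forward–backward martingale decomposition [LZ88, NPSS06].
- Placing keys inside examples goes back to Blum's separation of PAC and mistake-bound learning [Blu94], where the order of examples is adversarial. We also use replicated secret sharing [ISN87] and tree-structured key derivation [GGM86].

## Appendix A. Further Preliminaries

By the Sauer–Shelah lemma, $\mathcal F$ induces at most $(k+1)^d$ labelings on $k$ points. One-way functions imply pseudorandom generators of any polynomial stretch [HILL99]. We use three more known results.

**Lemma A.1** (ε-nets [HW87]). *There is an integer $m=O(d)$ with the following property. Every finitely supported realizable distribution $q$ has a set of at most $m$ examples in its support such that every $f\in\mathcal F$ fitting them has $\mathrm{err}_q(f)\le1/6$.*

**Lemma A.2** (Prod [CMS07]). *For $N$ experts, losses $c_{t,i}\in[-1,1]$ and $\eta\in(0,1/2]$, the Prod algorithm plays distributions $w_t$ such that, for every $i$ and every horizon,*
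$$\sum_t\langle w_t,c_t\rangle-\sum_tc_{t,i}\le\frac{\ln N}\eta+\eta\sum_tc_{t,i}^2.$$

**Lemma A.3** (after [Mar82]). *For even $D\ge4$ and $\ell\ge1$, one can construct in time $D^{O(\ell)}$ a $D$-regular graph with girth greater than $2\ell$ and $D^{O(\ell)}$ vertices.*

*Proof.* The matrices $P=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $Q=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ are free generators of a free group. Hence so are $P^iQP^{-i}$ for $1\le i\le D/2$. A nonempty reduced word of length at most $2\ell$ in the latter is a non-identity matrix with entries of size $D^{O(\ell)}$. It remains non-identity modulo a large enough $q=D^{O(\ell)}$. Take the Cayley graph of $\mathrm{SL}_2(\mathbb Z/q)$ with these generators. ∎

## Appendix B. Proofs from Section 3

### B.1 Proof of Theorem 3.1

**Proof of Lemma 3.3.** Suppose not. For each $i$, choose a distribution $q_i$ on $B_i$ under which every member of $\mathcal H(\bigcup_{j\ne i}B_j)$ has error greater than $1/3$. Let $q$ be their average, and let $S'$ be the set given by Lemma A.1.

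Assign each point of $S'$ to one $B_i$ containing it. At least $k-m\ge k/2$ indices receive no point. For each of these, $S'\subset\bigcup_{j\ne i}B_j$, so $\mathrm{err}_{q_i}(\mathrm{ERM}(S'))>1/3$. Thus $\mathrm{err}_q(\mathrm{ERM}(S'))>1/6$, a contradiction. ∎

**Proof of Lemma 3.4.** We may assume $\lambda\le R$, since $N\le R$. Put $\alpha=R/(R+\lambda)$ and define matrices
$$W_r(z,z')=\mathbb P_z[Z_{0:r\ell}\in\mathcal P,\ Z_{r\ell}=z'],\qquad W=\sum_{r\ge1}\alpha^rW_r.$$
The adjoint of $W_r$ in $L^2(\pi)$ has entries $\pi(z')W_r(z',z)/\pi(z)$. By detailed balance,
$$W_r^*(z,z')=\mathbb P_z[\text{the reversal of }Z_{0:r\ell}\text{ is in }\mathcal P,\ Z_{r\ell}=z'].$$

Call $i\in\{1,\dots,r-1\}$ a *split* of an $r$-path if $z_{0:i\ell}$ and the reversal of $z_{i\ell:r\ell}$ both lie in $\mathcal P$. If $i<i'$ are splits, then property 1 puts both $z_{i\ell:i'\ell}$ and its reversal in $\mathcal P$. Property 2 forces $i'=i+1$. So every path has at most two splits.

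By the Markov property,
$$WW^*(z,z')=\sum_{r\ge2}\alpha^r\,\mathbb E_z\big[\#\{\text{splits of }Z_{0:r\ell}\}\,\mathbb 1\{Z_{r\ell}=z'\}\big]\le2\sum_{r\ge2}\alpha^rK^{r\ell}(z,z').$$
Both sides have nonnegative entries and $\|K\|\le1$ in $L^2(\pi)$. Hence
$$\|W\|^2=\|WW^*\|\le\frac2{1-\alpha}\le\frac{4R}\lambda.$$

Suppose $r_1<\dots<r_\lambda$ are all counted by $N$, and put $r_0=0$. By property 1, every segment $Z_{r_{i-1}\ell:r_i\ell}$ lies in $\mathcal P$. Summing over such tuples gives
$$\mathbb E_z\binom N\lambda\le\alpha^{-R}(W^\lambda\mathbf 1)(z)\le e^\lambda\,\pi(z)^{-1/2}\,\|W\|^\lambda\le2^{n/2}\big(2e\sqrt{R/\lambda}\big)^\lambda.$$
If $N\ge11\sqrt{\lambda R}$, then $\binom N\lambda\ge(N/\lambda)^\lambda\ge(11\sqrt{R/\lambda})^\lambda$. Markov's inequality and $2e/11<1/2$ finish the proof. ∎

**Proof of Lemma 3.5.**

*Step 1: rank.* For sets of examples $S$ and $U$, let $\mathrm{rk}(S\mid U)$ be the largest $k$ for which there are $B_1,\dots,B_k\subset S$ with no $B_i$ covered by $U\cup\bigcup_{j\ne i}B_j$. It has three properties.

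- (a) $\mathrm{rk}(S\mid U)<2m$. It is positive exactly when $U$ does not cover $S$.
- (b) It is nondecreasing in $S$ and nonincreasing in $U$.
- (c) $\mathrm{rk}(S\cup S'\mid U)\ge\mathrm{rk}(S\mid U\cup S')+\mathrm{rk}(S'\mid U\cup S)$.

The bound in (a) is Lemma 3.3. The rest of (a) and (b) follow from the monotonicity of covering. For (c), concatenate the two witnessing lists. Each member is then tested against a subset of the set that failed to cover it.

Put $\mathrm{rk}[a,b]=\mathrm{rk}(S[a,b]\mid S[0,a])$. An interval is novel exactly when its rank is positive. Its *grade* is then $\lfloor\log\mathrm{rk}[a,b]\rfloor\in\{0,\dots,G-1\}$. By (b), enlarging an interval cannot lower its rank.

*Step 2: few descendants keep the grade.* Fix a dyadic interval $I=[a,b]$, a number $k=2^g$ with $0\le g<G$, and $R=2^i\le b-a$. Put $\ell=(b-a)/R$. Condition on $Z_{0:a}$, which fixes $U=S[0,a]$.

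Write $\xi(\cdot)$ also for the set of examples along a path. Let $\mathcal P$ consist of the $r$-paths, for all $r\ge 1$, that satisfy
$$\mathrm{rk}\big(\xi(z_{(r-1)\ell:r\ell})\ \big|\ U\cup\xi(z_{0:(r-1)\ell})\big)\ge k\qquad\text{and}\qquad\mathrm{rk}\big(\xi(z_{0:r\ell})\ \big|\ U\big)<2k.$$

We check that $\mathcal P$ is one-sided. By (b), deleting initial blocks preserves both conditions. Now suppose that $r\ge2$ and that a path and its reversal both lie in $\mathcal P$. Let $S'$ and $S$ be the examples in its first and last blocks. By (b), both $\mathrm{rk}(S\mid U\cup S')$ and $\mathrm{rk}(S'\mid U\cup S)$ are at least $k$. By (c) and (b), the whole path has rank at least $2k$ given $U$, a contradiction.

If $I$ and its $r$-th block both have grade $g$, then $Z_{a:a+r\ell}\in\mathcal P$. Apply Lemma 3.4 from the state $Z_a$, and take a union bound over the at most $2T(L+1)G$ choices of $(I,i,g)$. With probability at least $1-\beta$:

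> (∗) For every novel dyadic interval and every $i$, at most $11\sqrt{\lambda2^i}$ of its descendants $i$ levels below have the same grade.

*Step 3: counting.* Assume (∗). All ancestors of a novel interval of depth $h$ are novel, and their grades are nonincreasing from the root down. Such a sequence is determined by how often each grade occurs, so there are at most $(L+2)^G$ of them.

Fix one sequence and count the intervals that have it, starting at the root. The sequence has at most $G$ runs of constant grade. A run that descends $i$ levels multiplies the count by at most $11\sqrt{\lambda2^i}$. A step between runs multiplies it by at most $2$. The values of $i$ sum to at most $h$, so the count is at most $(22\sqrt\lambda)^G2^{h/2}$. ∎

We record one consequence. Intervals with integer endpoints, positive lengths and disjoint interiors have distinct smallest enclosing dyadic intervals. Indeed, each one either equals its enclosing interval of length one, or contains the midpoint of its enclosing interval in its interior. Therefore, on the event of Lemma 3.5:

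> (∗∗) Any family of novel intervals with disjoint interiors and lengths at least $T2^{-h}$ has at most $\sum_{h'\le h}A2^{h'/2}\le4A2^{h/2}$ members.

**Proof of Theorem 3.1.** We may assume $d\le T$, since otherwise the bound exceeds $T$. Round $T$ up to a power of two.

Consider a phase that starts after time $a$ and has made $M\ge1$ mistakes by time $b$. Its total weight is at most $|\mathcal H|(3/4)^M$. If $[a,b]$ is not novel, apply the definition of covering to the uniform distribution on the $M$ mistaken rounds. Some member of $\mathcal H$ was halved at most $M/3$ times. So
$$M\big(\log\tfrac43-\tfrac13\big)\le\log|\mathcal H|,$$
which gives $M\le13\log|\mathcal H|$. Every completed phase is therefore novel.

Take $\beta=1/T$. By (∗∗) with $h=L$, there are at most $4A\sqrt T+1$ phases. Since $|\mathcal H|\le(T+2)^m$, each has $O(d\log T)$ mistakes. Finally $G\le\log d+O(1)$ and $\lambda\lesssim n+\log T$. Writing $d=2^{\log d}$, the total $O(Ad\sqrt T\log T)$ is at most $\sqrt{T\Lambda(n)}$. ∎

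### B.2 Proof of Theorem 3.2

Again assume $d\le T=2^L$. The argument bounds the regret on every prefix, so rounding $T$ up is harmless.

Relabeling the covariates by $f\in\mathcal F$ gives a realizable process on the same chain. Since $|\Omega|\le2^n$, there are at most $(2^n+1)^d$ such processes. Apply Lemma 3.5 to each, with $\beta=T^{-1}(2^n+1)^{-d}$, so that $\lambda\lesssim dn+\log T$. With probability at least $1-1/T$, (∗∗) holds for all of them. We work on this event, whose complement adds at most $1$ to the expected regret.

*The experts.* Fix an odd $k=O(\log T)$ with $(T+1)e^{-k/18}<1$. An expert in $\mathcal E_h$ is specified by:

- a partition of the rounds into at most $5A2^{h/2}$ intervals;
- for each interval, $k$ lists, each with at most $m$ pairs (earlier time, bit).

Each list defines a labeled set of past covariates. On that interval, the expert predicts the majority vote of the $k$ ERM outputs, using the constant $0$ for a list that is not realizable. The learner can compute the prediction $E(t)$ of each expert $E$ in round $t$. Moreover,
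$$\ln|\mathcal E_h|\lesssim A2^{h/2}d\log^2T.$$

*Claim.* For every $f\in\mathcal F$ and $h\le L$, some $E_h^f\in\mathcal E_h$ differs from $f(X_t)$ in at most $5AT2^{-h/2}$ rounds.

To see this, use the labels of $f$ and put $\ell=T2^{-h}$. Starting from $a=0$, let $b$ be the first multiple of $\ell$ after $a$ for which $[a,b]$ is novel, or $T$ if there is none. Then continue from $a=b$. By (∗∗), this produces at most $5A2^{h/2}$ intervals.

If $b-\ell>a$, then $S[0,a]$ covers $S[a,b-\ell]$. By the minimax theorem, some distribution on $\mathcal H(S[0,a])$ errs with probability at most $1/3$ on each example of $S[a,b-\ell]$. By Hoeffding's inequality and the choice of $k$, some $k$ members of the pool have a majority vote that is right on all these examples. Errors therefore occur only in the last $\ell$ rounds of each interval. This proves the claim.

*The learner.* Let $\mathcal E_{-1}$ contain only the expert $E^f_{-1}\equiv0$. For $h=0,\dots,L$, run Prod on the pairs $(E,E')\in\mathcal E_h\times\mathcal E_{h-1}$ with $\eta_h=2^{h/2}/(2\sqrt T)\le1/2$.

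Let $u_t$ be the sum over $h$ of the weighted averages of $E(t)-E'(t)$. Predict $1$ with probability $u_t$ clipped to $[0,1]$. After seeing $Y_t$, put $g_t=\mathrm{sign}(u_t-Y_t)$ and give each pair the loss $g_t(E(t)-E'(t))$.

The expected loss in round $t$ is at most
$$|u_t-Y_t|\le|E_L^f(t)-Y_t|+g_t\big(u_t-E_L^f(t)\big).$$
Since $E_L^f=\sum_h(E_h^f-E_{h-1}^f)$, the last term sums over $t$ to the total regret of the $L+1$ copies of Prod against the pairs $(E_h^f,E_{h-1}^f)$. By the claim, such a pair has nonzero loss in $O(AT2^{-h/2})$ rounds. By Lemma A.2, each copy contributes
$$\lesssim\frac{A2^{h/2}d\log^2T}{\eta_h}+\eta_hAT2^{-h/2}\lesssim Ad\sqrt T\log^2T.$$
Replacing $E_L^f$ by $f$ costs at most $5A\sqrt T$. These bounds hold for all $f$ at once, so $\mathbb E\,\mathbf{Reg}\lesssim Ad\sqrt T\log^3T$. For large enough $C$, this gives the bound $\sqrt{T\Lambda(dn)}$. ∎

### B.3 Proofs of Theorems 3.6 and 3.7

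Both proofs use the following construction, with integer parameters $J,b\ge1$ and $T$.

**The chain.** There are $J+1$ levels.

- For $j\le J$, put $\ell_j=\lceil(b+1)\ln(8J)\rceil$. Let $H_j$ be the graph of Lemma A.3 with degree $D=8Jb$ and girth greater than $2\ell_j$.
- Put $\ell_{J+1}=\lceil8T/b^J\rceil$. Let $H_{J+1}$ be the cycle of length $2\ell_{J+1}+1$.

A state is a tuple $z=(v_1,\dots,v_{J+1})$ of vertices, one from each graph. In each step the chain picks level $j$ with probability proportional to $b^{-j}$ and moves $v_j$ to a uniform neighbor. The chain is reversible for the uniform distribution, from which we start it, and
$$\log|\Omega|\lesssim Jb\log(2J)\log(2Jb)+\log T.\tag{1}$$

A *short path* in $H_j$ is an oriented simple path with between $0$ and $\ell_j$ edges. By the girth bound, it is the unique shortest path between its ends. A set of vertices is *collinear* if it lies on a short path.

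**The class.** A level-$j$ *key* is a string of $s_j$ bits. For $j\ge1$, a fixed map expands a level-$j$ key into a table $(\theta_\gamma)$ of level-$(j-1)$ keys, indexed by the short paths of $H_j$. The lengths and maps are chosen later. For a vertex $v$, define
$$\mathrm{share}(v)=(\theta_\gamma)_{\gamma\not\ni v},\qquad\mathrm{child}(v)=\bigoplus_{\gamma\text{ ends at }v}\theta_\gamma.$$

Given a key $\kappa=\kappa_{J+1}$ and a state $z$, let $\kappa_{j-1}$ be $\mathrm{child}(v_j)$ in the table of $\kappa_j$. Let $w_\kappa(z)$ list the $J+1$ values $\mathrm{share}(v_j)$ from these tables, and let $y_\kappa(z)$ be the first bit of $\kappa_0$.

The covariates are pairs $(z,w)$, and the class consists of the functions
$$f_\kappa(z,w)=y_\kappa(z)\cdot\mathbb 1\{w=w_\kappa(z)\}.$$
The process uses $\xi(z)=((z,w_\kappa(z)),y_\kappa(z))$, which $f_\kappa$ realizes.

**Lemma B.1.** *There is a decoder that takes a set $S$ of states, their strings $w_\kappa$, and a state $z\notin S$, and either fails or outputs $(w_\kappa(z),y_\kappa(z))$. For every set $S$, at most $3\cdot2^J$ elements $z\in S$ fail to be decoded from $S\setminus\{z\}$. Consequently, the class has VC dimension at most $3\cdot2^J$.*

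*Proof.* Let $v$ be the top coordinate of $z$. The decoder does the following.

1. If the given top-level shares contain every $\theta_\gamma$ such that $\gamma$ avoids $v$ or ends at $v$, it computes $\mathrm{share}(v)$ and $\mathrm{child}(v)$, and from them the answer.
2. Otherwise, if some given state has top coordinate $v$, it copies $\mathrm{share}(v)$ and recurses on the given states with that coordinate.
3. Otherwise it fails.

Let $F_j$ be the largest number of failures in a set when there are $j$ levels, with $F_0=1$. Let $V$ be the set of top coordinates of $S$.

Suppose $V$ is collinear, and let $v\in V$ lie strictly between its two outermost vertices. A short path through both of those has $v$ in its interior. So every path that avoids $v$ or ends at $v$ misses one of them, and step 1 succeeds. Failures occur only in the two outermost groups, at most $F_{j-1}$ in each.

Suppose $V$ is not collinear. The shares of a non-collinear set contain the whole table. So $z$ can fail only if it is the only state with top coordinate $v$ and $V\setminus\{v\}$ is collinear. There are at most three such $v$. Indeed, if there were four, then every three vertices of $V$ would be collinear. All of $V$ would then lie on the short path between a farthest pair.

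Thus $F_j\le\max\{3,2F_{j-1}\}$, and $F_{J+1}\le3\cdot2^J$.

Finally, take more than $3\cdot2^J$ covariates on which some $f_\kappa$ equals $1$. They belong to distinct states, so one of them is decoded from the others. Any $f_{\kappa'}$ that equals $1$ on the others gives the decoder the same input, so it equals $1$ on this covariate too. The set is not shattered. ∎

Call round $t$ *fresh* if $Z_t$ has not been visited before and the following holds for each level $j$. Some short path ends at the $j$-th coordinate of $Z_t$ and contains the $j$-th coordinate of every state in $Z_{0:t}$ that agrees with $Z_t$ above level $j$.

**Lemma B.2.** *Each round $1\le t\le T$ is fresh with probability at least $\frac58(2\ell_{J+1}+1)^{-1/2}$.*

*Proof.* Let $t_j$ be the last time up to $t$ at which a level above $j$ moved, or $0$ if there is none. Let $k_j$ count the level-$j$ moves in $(t_j,t]$.

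For $j\le J$, reading the choices of levels backwards gives $\mathbb P[k_j\ge r]\le(b/(b+1))^r$. Hence $\mathbb P[k_j>\ell_j]\le1/(8J)$ and $\mathbb E k_j\le b$. The probability that these $k_j$ moves ever backtrack is at most $b/D=1/(8J)$. Also $\mathbb E k_{J+1}\le T/b^J$, so $\mathbb P[k_{J+1}>\ell_{J+1}]\le1/8$. With probability at least $5/8$, none of these bad events occurs.

Given the choices of levels, the top coordinate is an independent simple random walk with $k=k_{J+1}$ steps. If $k\le\ell_{J+1}$, it cannot wrap around the cycle. By reversing its steps, its last position is new with the same probability that a walk on $\mathbb Z$ does not return to $0$ in $k$ steps. With $r=\lfloor k/2\rfloor$, this probability is $\binom{2r}r4^{-r}\ge(2k+1)^{-1/2}$.

Suppose all these favorable events occur. For each $j$, the positions of level $j$ during $[t_j,t]$ lie on a short path ending at the current position. Moreover, the last move of level $j$ in this period, if any, was its first arrival there. By downward induction on $j$, the times up to $t$ at which the state agrees with $Z_t$ above level $j$ are exactly $[t_j,t]$. For $j=0$ we have $t_0=t$, so $Z_t$ is new. Thus $t$ is fresh. ∎

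**Proof of Theorem 3.6.** Take $J=\lfloor\log(d/3)\rfloor$ and $b$ as in the statement. By (1), the process is $n$-reversible for large enough $C$. By Lemma B.1, the VC dimension is at most $d$. Let $s_0=1$, let each higher key be its own table, and draw $\kappa$ uniformly.

Fix a trajectory in which round $t$ is fresh, and follow the keys $\kappa_j$ of $Z_t$ from the top. Suppose the table of $\kappa_j$ is uniform. It affects only states that agree with $Z_t$ above level $j$.

Let $\gamma$ be the level-$j$ path in the definition of freshness. The entry $\theta_\gamma$ appears in no share seen up to time $t$, because all the relevant coordinates lie on $\gamma$. It enters exactly one child key, namely $\kappa_{j-1}$. Condition on all other entries of the table. Then $\kappa_{j-1}$ is still uniform, and the learner's view depends on $\theta_\gamma$ only through the states that use $\kappa_{j-1}$.

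Repeating this down the levels leaves a uniform $\kappa_0$ that affects only the label of $Z_t$. Since $Z_t$ is new, $Y_t$ is a fair coin given the learner's view. By Lemma B.2, the expected number of mistakes is at least
$$\frac{5T}{16\sqrt{16T/b^J+3}}\gtrsim\min\big\{T,\sqrt{Tb^J}\big\}.$$
Some fixed $\kappa$ does at least as well as this average. ∎

**Proof of Theorem 3.7.** Take $J=\lfloor\log s\rfloor$, $b=\lceil\sqrt{\log s}\rceil$ and $T=b^J$, which is superpolynomial in $s$. By (1), $n=\mathrm{polylog}(s)$. Each graph has $\exp(O(b(\log\log s)^2))=s^{o(1)}$ short paths. Let all keys have $s$ bits, and expand them with a pseudorandom generator. Then the covariates have polynomial length, and the chain, the functions $f_\kappa$ and the decoder are computable in polynomial time.

*PAC learnability.* Predict $1$ on $(z,w)$ exactly when it is a positive training point, or the decoder run on the positive training points outputs $(w,1)$. This rule has no false positives. By Lemma B.1, it makes at most $3\cdot2^J\le3s$ leave-one-out errors on any realizable sample. Its expected error from $N$ independent examples is therefore at most $3s/(N+1)$. Markov's inequality gives a polynomial-time PAC learner.

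*Hardness.* Let $s$ be large enough that $p(s)\le T$. Draw $\kappa$, a uniform round $t\le p(s)$, and the trajectory independently. When $t$ is fresh, replace the tables of $\kappa_{J+1},\dots,\kappa_1$ by uniform tables, one at a time.

By the preceding proof, once the table of $\kappa_j$ is uniform, $\kappa_{j-1}$ is uniform and independent of the other entries that the experiment uses. For $j\ge2$, the experiment uses $\kappa_{j-1}$ only through its expansion. Each experiment can thus be simulated in polynomial time from a challenge for the generator. So each of the $J+1$ replacements changes the probability of a mistake in a fresh round negligibly.

In the last experiment, $Y_t$ is a fair coin given the view. Since $\ell_{J+1}=8$, Lemma B.2 gives a mistake probability of at least $5/(16\sqrt{17})-o(1)>1/15$. Now fix the best $\kappa$. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Theorem 4.1

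**Proof of Lemma 4.3.** Let $P$ be the kernel of $(V_t)$, and let $h(u)$ be the conditional entropy $H(V_u\mid V_0)$. Then $h(0)=0$ and $h\le n$. By stationarity and the Markov property,
$$h(u+1)-h(u)=I(V_1;V_{u+1}\mid V_0).$$
This is nonincreasing in $u$ by data processing, so $h$ is concave. With $r=\ell/2$, it follows that
$$\mathbb E\,\mathsf{KL}\big(P^g(V_r,\cdot)\,\|\,P^{g+r}(V_0,\cdot)\big)=h(g+r)-h(g)\le rn/g.$$

By reversibility, $(V_r,V_0)$ and $(V_r,V_\ell)$ both have the law of $(V_0,V_r)$. Compare each of $P^g(V_0,\cdot)$ and $P^g(V_\ell,\cdot)$ with $P^{g+r}(V_r,\cdot)$. The inequalities of Pinsker and Jensen give
$$\mathbb E\,\mathsf{TV}\big(P^g(V_0,\cdot),P^g(V_\ell,\cdot)\big)\le2\sqrt{rn/(2g)}=\sqrt{n\ell/g}.$$

The block $V_{0:\ell}$ and its reversal have the same law. Given the first component, the tail starts from $P^g$ at the last state in one case and at the first state in the other. So the expectation above bounds the distance between the two joint laws. ∎

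**Proof of Lemma 4.4.** Put $\phi=\mu/\pi$, $\psi=\sqrt\phi$ and $\Omega_u=\{\phi>u\}$. Draw $u>0$ with density $\pi(\Omega_u)$, and then draw $Z_0\sim\pi(\cdot\mid\Omega_u)$. This gives $Z_0\sim\mu$.

Given $u$, consider the chain that follows $K^2$ but stays put when a move would leave $\Omega_u$. It is stationary and reversible. Couple it with $(Z_{2i})$ until the first exit.

In the rest of the proof, expectations and $L^2$ norms refer to the $K$-chain started from $\pi$. Integrating over $u$, the coupling fails with probability
$$\mathbb E\Big[\phi(Z_0)-\min_{i\le w}\phi(Z_{2i})\Big]\le2\,\mathbb E[\psi(Z_0)M]\le2\|M\|_2,\qquad M:=\max_{i\le w}|\psi(Z_{2i})-\psi(Z_0)|.$$

Write $\psi(Z_{2i+2})-\psi(Z_{2i})=a_i-b_i$, where
$$a_i=\psi(Z_{2i+2})-K\psi(Z_{2i+1}),\qquad b_i=\psi(Z_{2i})-K\psi(Z_{2i+1}).$$
The $a_i$ are martingale differences. By reversibility, so are the $b_i$ in reverse order. All have the same second moment $v$.

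Doob's inequality bounds the maximal partial sum of the $a_i$ by $2\sqrt{wv}$ in $L^2$. A partial sum of the $b_i$ is their total minus a reversed partial sum, which gives $3\sqrt{wv}$. Thus $\|M\|_2\le5\sqrt{wv}$.

It remains to show that $v\le\Delta$. Define the distributions
$$p(z,z')=\pi(z)K(z,z')\,\phi(z),\qquad q(z,z')=\pi(z)K(z,z')\,K\phi(z').$$
Since $K\psi(Z_1)=\mathbb E[\psi(Z_0)\mid Z_1]$ is the best predictor of $\psi(Z_0)$ from $Z_1$,
$$v\le\mathbb E\Big(\psi(Z_0)-\sqrt{K\phi(Z_1)}\Big)^2=\sum_{z,z'}\big(\sqrt p-\sqrt q\big)^2\le\mathsf{KL}(p\|q)=\Delta.$$
The last equality holds because $K\phi=\mu K/\pi$ and the marginals of $p$ are $\mu$ and $\mu K$. ∎

**Proof of Theorem 4.1.** First consider a stationary reversible chain $(V_\tau)$ on at most $2^n$ states, and let $M$ be the multiset $\{V_\tau:\tau\in\Gamma_J\}$. Let $\sigma_j$ be the permutation of $\Gamma_J$ that maps $\tau\mapsto\rho^j-\tau$ on $\Gamma_j$ and fixes the other points.

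Those other points are at least $\rho^{j+1}-\rho^j$. So Lemma 4.3 applies with $\ell=\rho^j$ and $g=\rho^{j+1}-2\rho^j\ge\rho^{j+1}/2$. Permuting $(V_\tau)_{\tau\in\Gamma_J}$ by $\sigma_j$ changes its law by at most $\sqrt{2n/\rho}\le\delta/(2J)$.

The permutation $\sigma_j$ maps $\Gamma_{j-1}$ onto $\Gamma_j\setminus\Gamma_{j-1}$. Hence every $\tau\in\Gamma_J$ is the image of $0$ under a composition of at most $J$ of these permutations. By the triangle inequality,
$$\mathsf{TV}\big((V_0,M),(V_\tau,M)\big)\le\delta/2.$$
By convexity, the same bound holds for a uniformly random $\tau$ and for mixtures of such chains.

Now put $w=\rho^J$. Let $\Delta_s$ be the decrease in the divergence of the chain's law from $\pi$ between times $s$ and $s+1$. These numbers are nonnegative and sum to at most $n$.

By Lemma 4.4, $(Z_t,Z_{t-2},\dots,Z_{t-2w})$ is within $10\sqrt{w\Delta_{t-2w}}$ of a mixture of stationary reversible chains. Here we use that such a mixture is unchanged by reversing time. So the $t$-th term of the sum in the theorem is at most $\delta/2+20\sqrt{w\Delta_{t-2w}}$. By Cauchy–Schwarz, the sum is at most $\delta T/2+20\sqrt{wnT}\le\delta T$. ∎

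### C.2 Proof of Theorem 4.2

Apply Theorem 4.1 with $\delta=\varepsilon$. Its condition on $T$ holds for large enough $C$. Predict arbitrarily in the first $2\rho^J\le\varepsilon T$ rounds. In a later round $t$, draw $N$ lags $\tau$ independently and uniformly from $\Gamma_J\setminus\{0\}$. Run the batch learner on the examples from the times $t-2\tau$, and predict with its output.

The conditional probability of a mistake is a function of $(Z_t,M_t)$, because the training sample is drawn from $M_t$ with one copy of $Z_t$ removed. By Theorem 4.1, replacing $Z_t$ by $Z'_t$ changes the expected total loss by at most $\varepsilon T$.

After this replacement, the test position is uniform among the $2^J$ positions of $M_t$, and the training positions are uniform among the others. Letting them range over all positions changes their law by at most $N/2^J\le\varepsilon$.

The training and test examples are then independent draws from the empirical distribution $q_t$ of the examples of $M_t$. This distribution is realizable whenever the process is. So the conditional error is at most $\inf_f\mathrm{err}_{q_t}(f)+\varepsilon$.

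Each round $1,\dots,T$ has total weight at most one across the distributions $q_t$, and round $0$ has none. Hence
$$\sum_{t>2\rho^J}\inf_{f\in\mathcal F}\mathrm{err}_{q_t}(f)\le\inf_{f\in\mathcal F}\sum_{t=1}^T\mathbb 1\{f(X_t)\neq Y_t\}.$$
Adding the four error terms gives $\mathbb E\,\mathbf{Reg}\le4\varepsilon T$. ∎
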